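# Dimension-Independent Rates for Boundary Control on Generic Smooth Domains with Data of Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a cube, sparse grids solve elliptic problems at a rate that does not depend on the dimension. On other domains the solution need not inherit the mixed smoothness of the data, and the usual analysis fails. We show that the rate can still be attained, up to an arbitrarily small loss in the exponent.

We treat the Dirichlet problem and the Dirichlet boundary control problem in natural norms, for a second order elliptic operator with smooth coefficients on a smooth domain inside a cube. The right hand side has mixed Sobolev smoothness $r$ on the cube, and the boundary datum or target has mixed smoothness $r+1$. Nothing is assumed about the solution. The normals of the boundary must satisfy a distribution condition. It holds for every smooth domain in two and three dimensions. In any dimension it holds for positively curved boundaries and for almost every rotation of any smooth domain.

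Under these assumptions, for every $\eta>0$, state and control can be computed to accuracy $\varepsilon$ in $\mathcal O(\varepsilon^{-1/r-\eta})$ real arithmetic operations, set-up included. The result can be evaluated at a point in polylogarithmic time. No deterministic algorithm using point values has an exponent below $1/r$. The trial functions are tensor product splines on the cube, multiplied by a spline in a partially frozen level set function. The constants depend on the dimension and on the problem.

**Key words:** Optimal control, fictitious domain, sparse grids, mixed smoothness, boundary layers, operator compression, complexity.

**AMS subject classification:** 65N99, 65Y20, 49M25, 41A63.

## 1 Introduction

Our model problem is to minimize

$$\mathcal J(y,u)=\tfrac{\omega}{2}\|y-y_\square\|_{H^1(\Omega)}^2+\tfrac12\|u\|_{H^{1/2}(\Gamma)}^2 \tag{1.1}$$

over all states $y$ and controls $u$ that satisfy

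$$Ay:=-\nabla\cdot(\mathbf a\nabla y)+\mathbf b\cdot\nabla y+a_0y=f\quad\text{in }\Omega,\qquad y=u\quad\text{on }\Gamma. \tag{1.2}$$

The domain $\Omega\subset\mathbb R^n$, $n\ge2$, has a $C^\infty$ boundary $\Gamma$, and $\overline\Omega$ lies in an open axis-parallel cube $\square$. The coefficients are $C^\infty$, the matrix $\mathbf a$ is symmetric and positive definite, and (1.2) is assumed to be uniquely solvable. The weight $\omega>0$ is fixed. The norm of $u$ is the least $H^1(\Omega)$ norm of a function with trace $u$. We also consider (1.2) by itself, with $u=g|_\Gamma$ given.

### 1.1 Fictitious Domains and Sparse Grids

Kunoth [K] discretized problems of this kind by wavelets on the fictitious domain $\square$, so that no mesh of $\Omega$ is needed. She proved that nested iteration reaches discretization accuracy with work proportional to the number of unknowns. This leaves open how many unknowns a given accuracy requires. A uniform grid of width $h$ has about $h^{-n}$ of them.

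On a cube, *sparse grids* remove $n$ from the exponent [Sm, BG]. They apply to functions in $H^r_{\rm mix}(\square)$, that is, functions with $\partial^\alpha f\in L_2(\square)$ whenever $\max_i\alpha_i\le r$. Up to logarithms, $N$ point values determine such a function to accuracy $N^{-r}$ in $L_2$. It is natural to ask whether a fictitious domain method can carry this gain over to $\Omega$.

There are two obstacles. First, data that oscillate in one coordinate create a boundary layer, and near an oblique boundary this layer varies rapidly in all coordinates. Mixed smoothness $r$ of the data may then leave only about $r/n$ for the solution (Section 4.3). Second, a sparse grid with about $N$ points resolves lengths $1/N$. Resolving $\Gamma$ on that scale already takes $N^{n-1}$ unknowns.

### 1.2 The Result and Its Ingredients

Let $\nu$ be the outer unit normal and $|\cdot|_\Gamma$ the surface measure. For $T\subseteq\{1,\dots,n\}$ write $\nu_T=(\nu_i)_{i\in T}$. Our geometric assumption is

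$$\big|\{x\in\Gamma:|\nu_T(x)|\le\rho\}\big|_\Gamma\le C\rho^{|T|-2}\qquad\text{for }\rho>0,\quad 3\le|T|\le n-1. \tag{G}$$

It is void for $n\le3$. In any dimension it holds for positively curved boundaries and for almost every rotation of a given smooth domain.

The main result is Theorem 4.2. Assume (G), and let $f\in H^r_{\rm mix}(\square)$ and $y_\square,g\in H^{r+1}_{\rm mix}(\square)$ for an integer $r\ge1$. Then, for every $\eta>0$, both problems can be solved to accuracy $\varepsilon$ in the natural norms with

$$\mathcal O(\varepsilon^{-1/r-\eta})$$

operations. The exponent $1/r$ is that of a one-dimensional problem, and it is optimal among deterministic methods using point values (Theorem 4.3). In three dimensions it replaces the exponent $3/r$ of methods that sample $f$ on a uniform grid, on every smooth domain.

The proof rests on one observation. Write $\Omega=\{\Phi<0\}$, and apply the part of the Green kernel that lives on a length scale $\tau$ to a long thin tensor product function. Let $S$ be the directions in which this function is thinner than $\tau$, and $T$ the other directions. Under a flatness condition, the result is a smooth function, on known scales, of $x$ and of *one additional variable*

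$$t=\Phi(c_S,x_T),$$

where $c_S$ is a nearby point of the grid $\tau\mathbb Z^S$. A few splines in $n+1$ variables therefore represent it, however long the piece of boundary that it meets. Condition (G) ensures that a sparse grid can be cut into flat pieces with only a logarithmic increase in size.

This is a complexity result. The spline order grows as $\eta$ decreases, and the set-up uses general convex programming. We make no claim about practical efficiency.

Several earlier lines of work are related. Adaptive wavelet methods for control problems [DK] are optimal relative to the approximation power of the chosen basis. For the fictitious domain method, Berrone, Bonito, Stevenson and Verani [BBSV] prove optimality under isotropic refinement, and Mommer [Mo] avoids the loss of smoothness across $\Gamma$. The rates of these isotropic methods deteriorate with $n$. Dimension-independent rates are known on product domains [BG, SS]. Tensor product methods have also been developed for mapped cubes [HP, BST] and unions of cubes [CDFS]. They require regularity of the solution in coordinates fitted to the boundary. We know of no earlier result giving the sparse grid exponent on general curved domains from mixed smoothness of the data on the surrounding cube.

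Splitting a kernel by scales is the basis of fast multipole and wavelet compression methods [GR, BCR], and integral operators on sparse grids were studied in [KK]. Our flatness condition is a form of the parabolic scaling used for curvelets [CD]. Treating a stretched distance as an extra variable is classical in boundary layer theory. Level set functions multiply splines in [HRW], and the trace norm in (1.1) follows the energy space approach of [OPS].

Section 2 reduces both problems to a Green operator and introduces the trial functions. Section 3 proves that this operator can be compressed. Section 4 gives the algorithm, its cost and the lower bound.

## 2 The General Concept

Fix $\Phi\in C^\infty(\mathbb R^n)$, bounded with all its derivatives, such that

$$\Omega=\{\Phi<0\},\qquad |\Phi|+|\nabla\Phi|\ge c_0>0. \tag{2.1}$$

We count real arithmetic operations, square roots, comparisons and roundings. A point value of the data has unit cost. So has a point value or derivative of $\Phi$, of a coefficient, or of a fixed cutoff function.

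Throughout, $N=2^J$ with $J$ sufficiently large. Constants in $\lesssim$ may depend on the domain, the operators, $n$ and the fixed parameters of the method. They do not depend on $J$, on the data, or on the scales and positions under discussion. For $h\in(0,\infty)^n$ we write $(h\partial)^\alpha=\prod_i(h_i\partial_i)^{\alpha_i}$. A *dyadic* number is an integer power of two.

**Proposition 2.1** *Condition (G) holds if $n\le3$, and if the Gauss curvature of $\Gamma$ vanishes nowhere. For every smooth $\Omega$ it holds after almost every rotation.*

**Proof:** For $n\le3$ there is nothing to check. On the unit sphere, the set $\{|\nu_T|\le\rho\}$ has measure $\lesssim\rho^{|T|}$. If the Gauss curvature does not vanish, the Gauss map is a local diffeomorphism of a compact manifold, so the same bound holds on $\Gamma$.

The bound on the sphere also shows that $|\nu_T|^{2-|T|}$ is integrable there. By Fubini's theorem, $\int_\Gamma|\nu_T|^{2-|T|}$ is finite after almost every rotation. Chebyshev's inequality gives (G). ∎

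**Step 1: Reduction to a Green operator.**

Let $\mathcal L$ be a properly elliptic $k\times k$ system of second order. Let $\mathcal B_1,\dots,\mathcal B_k$ be boundary operators of orders $m_i\in\{0,1\}$. All coefficients are smooth. We call $(\mathcal L,\mathcal B)$ *regular* if the Shapiro–Lopatinskii condition holds and

$$(\mathcal L,\mathcal B):H^2(\Omega)^k\to L_2(\Omega)^k\times\prod_iH^{3/2-m_i}(\Gamma) \tag{2.2}$$

is an isomorphism. Its *Green operator* $\mathcal G$ maps $F$ to the solution of $\mathcal LU=F$, $\mathcal BU=0$.

The Dirichlet problem for $A$ is regular. For smooth data its solution is

$$y=g+\mathcal G(f-Ag). \tag{2.3}$$

For the control problem put $R=-\Delta+1$, let $A^*$ be the formal adjoint of $A$, and define

$$\begin{aligned}\mathcal L(y,z,v)&=(Ay,\ A^*z-\omega Ry,\ Rv),\\ \mathcal B(y,z,v)&=(z,\ y-v,\ \omega\partial_\nu y+\partial_\nu v-\nu\cdot\mathbf a\nabla z).\end{aligned} \tag{2.4}$$

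**Lemma 2.2** *The system (2.4) is regular. For smooth $f$ and $y_\square$, the optimal state is the first component of*

$$(y,z,v)=\vartheta\,(y_\square,0,y_\square)+\mathcal G\big(f-\vartheta Ay_\square,\,-\vartheta Ry_\square,\,-\vartheta Ry_\square\big),\qquad \vartheta=\frac{\omega}{1+\omega}. \tag{2.5}$$

**Proof:** Consider a solution of

$$\begin{gathered}Ay=f,\qquad A^*z=\omega R(y-y_\square),\qquad Rv=0\quad\text{in }\Omega,\\ z=0,\qquad y=v,\qquad \omega\partial_\nu(y-y_\square)+\partial_\nu v-\nu\cdot\mathbf a\nabla z=0\quad\text{on }\Gamma.\end{gathered} \tag{2.6}$$

Then $v$ is the extension of $u=y|_\Gamma$ of least norm. Let $\dot y,\dot v$ have the common trace $\dot u$ and satisfy $A\dot y=0$, $R\dot v=0$. By Green's formula, the derivative of $\mathcal J$ in this direction is

$$\omega(y-y_\square,\dot y)_{H^1}+(v,\dot v)_{H^1}=\int_\Gamma\big(\omega\partial_\nu(y-y_\square)+\partial_\nu v-\nu\cdot\mathbf a\nabla z\big)\dot u=0.$$

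So $(y,u)$ is the unique minimizer. For zero data this gives $y=v=0$ and then $z=0$. Hence (2.2) is injective.

The principal symbol of $\mathcal L$ is triangular with diagonal $\xi\cdot\mathbf a\xi$, $\xi\cdot\mathbf a\xi$, $|\xi|^2$, so $\mathcal L$ is properly elliptic. Take a decaying solution of the homogeneous principal problem on a half-line, with frozen coefficients and nonzero tangential frequency. Multiply its second equation by $\bar y$ and integrate by parts as above. This gives $\omega\|\nabla y\|^2+\|\nabla v\|^2=0$. Thus $y=v=0$, and then $z=0$, which is the Shapiro–Lopatinskii condition.

This argument applies along the segment from $A$ to $R$, so the Fredholm index of (2.2) is constant on it. For $A=R$ the system is bijective: $z$ and $y-v$ are determined by Dirichlet problems, and then $y$ by a Neumann problem. The index is therefore zero, and (2.4) is regular. Finally, (2.5) solves (2.6) because $\omega(\vartheta-1)=-\vartheta$. ∎

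Since $\mathcal J$ is quadratic and coercive in $u$, the optimal state depends linearly and boundedly, in $H^1(\Omega)$, on $(f,y_\square)\in L_2(\Omega)\times H^1(\Omega)$. The same holds for the Dirichlet problem and $(f,g)$. We may therefore replace the data by smooth approximations before using (2.3) or (2.5).

**Step 2: Discretization of the data.**

Let $\theta\in C^3(\mathbb R)$ have compact support and satisfy $\sum_m\theta(\cdot-m)=1$. With the Lagrange polynomials $P_i$ for the nodes $0,\dots,M-1$, set

$$\varphi(x)=\sum_{i=0}^{M-1}\theta(x+i)P_i(x+i),\qquad Q_hv(x)=\sum_{m\in\mathbb Z^d}v(m_1h_1,\dots,m_dh_d)\prod_{i=1}^d\varphi(x_i/h_i-m_i).$$

We call $\varphi$ a *generator of order $M$*. The operator $Q_h$ is local and reproduces polynomials of degree less than $M$. For $M>3$, Taylor's formula gives

$$\|(h\partial)^\alpha(v-Q_hv)\|_\infty\lesssim\max_{|\gamma|=M}\|(h\partial)^\gamma v\|_\infty,\qquad|\alpha|\le3. \tag{2.7}$$

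For the data we take $\theta\in C^\infty$ supported in $[-1,1]$, and $M=r+1$. From now on $\theta$ and $\varphi$ denote this choice. For $j\in\mathbb N_0^n$ let

$$\varphi_{j,m}(x)=\prod_i\varphi(2^{j_*+j_i}x_i-m_i).$$

Here $j_*$ is fixed so large that every $\varphi_{j,m}$ whose support meets $\overline\Omega$ has its support and its node $x_{j,m}$ in $\square$. Only these functions are used. The following is Smolyak's construction [Sm].

**Lemma 2.3** *Let $s\in\{0,1\}$ and $f\in H^{r+s}_{\rm mix}(\square)$. There are explicit bounded integers $\gamma_j$, depending only on $j$, $J$ and $n$, such that*

$$f_J=\sum_{|j|_1\le J}\gamma_j\sum_mf(x_{j,m})\varphi_{j,m}$$

*satisfies $\|f-f_J\|_{H^s(\Omega)}\lesssim J^{n-1}N^{-r}\|f\|_{H^{r+s}_{\rm mix}}$. The sum has $\mathcal O(J^{n-1}N)$ terms, with coefficients $\lesssim\|f\|_{H^{r+s}_{\rm mix}}$.*

**Proof:** Extend $f$ boundedly to $H^{r+s}_{\rm mix}(\mathbb R^n)$. Let $\Delta_l$ be the difference of the univariate operators with mesh widths $2^{-j_*-l}$ and $2^{-j_*-l+1}$, the latter being omitted for $l=0$. By the Bramble–Hilbert lemma, $\Delta_l:H^{r+s}\to H^{s'}$ has norm $\lesssim2^{-l(r+s-s')}$ for $s'\in\{0,s\}$. Tensorizing,

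$$\|(\Delta_{j_1}\otimes\dots\otimes\Delta_{j_n})f\|_{H^s}\lesssim2^{-r|j|_1}\|f\|_{H^{r+s}_{\rm mix}}.$$

Let $f_J$ be the sum of these terms over $|j|_1\le J$, and sum the estimate over $|j|_1>J$. The bound on the coefficients follows from $H^1_{\rm mix}\subset L_\infty$. ∎

**Step 3: The trial functions.**

Let $\beta$ be the generator of order $M$ obtained by using the cardinal B-spline of degree four in place of $\theta$. It is a compactly supported piecewise polynomial of class $C^3$. Its order will be chosen in Proposition 3.3.

A *layer function* is a function

$$W(x)=\beta\Big(\frac{\Phi(c_S,x_T)}{h_0}-m_0\Big)\prod_{i=1}^n\beta\Big(\frac{x_i}{h_i}-m_i\Big). \tag{2.8}$$

Here $S$ and $T$ partition $\{1,\dots,n\}$, the $m_i$ are integers, and $c_S\in\tau\mathbb Z^S$. The numbers $\tau,h_0,\dots,h_n$ are dyadic and lie in $[N^{-\kappa},C]$. The product over $i\ge1$ is required to vanish unless $|x_S-c_S|\le C\tau$. The constants $\kappa$ and $C$ are fixed.

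**Remark 2.4** For given $x$, $S$ and scales, only $\mathcal O(1)$ choices of $c_S$ and $m_0,\dots,m_n$ give $W(x)\ne0$. They are found by rounding. A linear combination of $N^{\mathcal O(1)}$ layer functions, stored in a search tree, can therefore be evaluated at a point in $\mathcal O(J^{n+3})$ operations.

## 3 Compression of the Green Operator

### 3.1 The Kernel

Call a family of smooth, possibly matrix-valued, functions $k(x,z,s)$ on $\mathbb R^n\times\mathbb R^n\times\mathbb R$ *admissible* if each derivative is uniformly bounded and, for some $C_0$,

$$k=0\ \text{ for }|z|\ge C_0,\qquad\partial_sk=0\ \text{ for }|s|\ge C_0.$$

For such a function and $0<\tau\le1$ define, for all $x\in\mathbb R^n$,

$$I_\tau[k]\psi(x)=\tau^{-n}\int_\Omega k\Big(x,\frac{x'-x}{\tau},\frac{\Phi(x)}{\tau}\Big)\psi(x')\,dx'. \tag{3.1}$$

We use the following result of Boutet de Monvel [BM]; see also [G, Chapters 10 and 11]. The Green operator of a regular problem is the sum of a pseudodifferential operator of order $-2$, truncated to $\Omega$, and a singular Green operator of order $-2$ and class $0$. Up to a kernel in $C^\infty(\overline\Omega\times\overline\Omega)$, the latter is a finite sum of local terms. In boundary coordinates $(\sigma,t)$ with $t=-\Phi$, and between smooth cutoffs, each term has a kernel

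$$\mathsf g(\sigma,\sigma-\sigma',t,t')=\int_{\mathbb R^{n-1}}e^{i(\sigma-\sigma')\cdot\xi}\,\tilde{\mathsf g}(\sigma,\xi,t,t')\,d\xi,$$

where, for $t,t'\ge0$ and all indices,

$$\big|t^{a}t'^{\,b}\partial_t^{a'}\partial_{t'}^{b'}\partial_\sigma^\gamma\partial_\xi^\alpha\tilde{\mathsf g}\big|\lesssim(1+|\xi|)^{-1-a-b+a'+b'-|\alpha|}. \tag{3.2}$$

We also use the consequence $\|\mathcal G\psi\|_{C^3(\overline\Omega)}\lesssim\|\psi\|_{C^2(\overline\Omega)}$ of the Schauder estimates [ADN].

**Lemma 3.1** *For every sufficiently small dyadic $\tau_0$ there are functions $k_\tau$, indexed by the dyadic $\tau\in[\tau_0,1]$ and admissible uniformly in $\tau$ and $\tau_0$, such that*

$$\Big\|\mathcal G\psi-\sum_{\tau_0\le\tau\le1}I_\tau[k_\tau]\psi\Big\|_{C^2(\overline\Omega)}\lesssim\tau_0\|\psi\|_{C^2(\overline\Omega)}. \tag{3.3}$$

**Proof:** Put $Z=(\sigma-\sigma',t,t')$. By (3.2) and integration by parts, the frequencies $1+|\xi|\sim2^l$ contribute at most $C_a2^{l(n-2+|\alpha|)}(1+2^l|Z|)^{-a}$ to $\partial_\sigma^\gamma\partial_Z^\alpha\mathsf g$, for every $a$. Summation gives, for bounded $Z$,

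$$|\partial_\sigma^\gamma\partial_Z^\alpha\mathsf g(\sigma,Z)|\lesssim|Z|^{3/2-n-|\alpha|}.$$

The exponent $3/2$ absorbs the logarithm that occurs for $n=2$.

Decompose $\mathsf g$ by a dyadic partition of unity in $|Z|$. Rescale each piece, extend it to negative $t,t'$ by Seeley's operator [Se], and cut it off. The pieces become $\tau^{3/2-n}\mathsf g_\tau(\sigma,Z/\tau)$, where the $\mathsf g_\tau$ have uniformly bounded derivatives and uniformly bounded support in the second argument.

Now put $x'=x+\tau z$ and $s=\Phi(x)/\tau$. Then

$$\frac Z\tau=\Big(\frac{\sigma(x)-\sigma(x+\tau z)}{\tau},\ -s,\ -s-\frac{\Phi(x+\tau z)-\Phi(x)}{\tau}\Big).$$

Regard the right hand side as a function of independent variables $(x,z,s)$. Within a chart, a bound on it implies a bound on $z$ and $s$, and there its derivatives are uniformly bounded. Each piece is thus $\tau^{3/2-n}$ times an admissible function.

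The kernel of the pseudodifferential part satisfies the same estimates in the variables $x$ and $Z=x'-x$. It gives admissible functions independent of $s$. Smooth kernels are extended and assigned to $\tau=1$. Hence

$$\mathcal G\psi=\sum_{\tau\le1}\tau^{3/2}I_\tau[k^0_\tau]\psi\quad\text{in }\Omega, \tag{3.4}$$

with an admissible family $k^0_\tau$.

To truncate this sum in $C^2$ we move slightly inward. There is $C_1$ such that, for $\Phi(x)\le-C_1\tau_0$ and $\tau<\tau_0$,

$$I_\tau[k^0_\tau]\psi(x)=\int_{\mathbb R^n}k^0_\tau(x,z,-C_0)\psi(x+\tau z)\,dz.$$

On this set the terms of (3.4) with $\tau<\tau_0$ have total $C^2$ norm $\lesssim\tau_0^{3/2}\|\psi\|_{C^2}$.

Let $F(x)=x-C_2\tau_0\nabla\Phi(x)$. By (2.1) and Taylor's formula, for large $C_2$ and small $\tau_0$, the segment from $x\in\overline\Omega$ to $F(x)$ stays in $\overline\Omega$, and $\Phi(F(x))\le-C_1\tau_0$. Moreover,

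$$\|\mathcal G\psi-(\mathcal G\psi)\circ F\|_{C^2}\lesssim\tau_0\|\mathcal G\psi\|_{C^3}\lesssim\tau_0\|\psi\|_{C^2}.$$

Thus (3.3) holds with

$$k_\tau(x,z,s)=\tau^{3/2}k^0_\tau\Big(F(x),\ z+\frac{x-F(x)}{\tau},\ s+\frac{\Phi(F(x))-\Phi(x)}{\tau}\Big).$$

These functions are uniformly admissible because $\tau\ge\tau_0$. ∎

### 3.2 Flat Bumps

A *bump* with center $c$ and dyadic sides $\delta\in(0,1]^n$ is a smooth, possibly vector-valued, function $\psi$ with

$$\operatorname{supp}\psi\subseteq\{x:|x_i-c_i|\le\delta_i\text{ for all }i\},\qquad|(\delta\partial)^\alpha\psi|\le C_\alpha.$$

The constants $C_\alpha$ will be the same for all bumps that occur. With $\ell=\max_i\delta_i$, we call the bump *flat* if

$$|\Phi(c)|+\sum_i\delta_i|\partial_i\Phi(c)|\ge L\ell^2. \tag{3.5}$$

This says that the affine part of $\Phi$ dominates the remainder on the support. The constant $L$ is fixed in the next lemma, which is the main step.

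**Lemma 3.2** *There is $L$, depending only on $\Phi$ and $C_0$, with the following property. Let $\psi$ be a flat bump, $k$ admissible and $\tau\le1$ dyadic. Put*

$$S=\{i:\delta_i\le\tau\},\qquad T=\{i:\delta_i>\tau\},\qquad p_i=\max(\delta_i,\tau),$$

*and let $\bar c_S$ be a point of $\tau\mathbb Z^S$ nearest to $c_S$. Then*

$$I_\tau[k]\psi(x)=U\big(x,\Phi(\bar c_S,x_T)\big), \tag{3.6}$$

*where $U\in C^\infty(\mathbb R^{n+1})$ vanishes unless $|x_i-c_i|\lesssim p_i$ for all $i$, and*

$$|(p\partial_x)^\alpha\partial_t^lU(x,t)|\le C_{\alpha,l}\,(w+|t-t_0|)^{-l}\qquad\text{for all }\alpha,l. \tag{3.7}$$

*The numbers $t_0$ and $w$ can be computed in $\mathcal O(1)$ operations, and satisfy $|t_0|\lesssim1$ and $\tau^2\le w\lesssim\tau$.*

**Proof:** If $T$ is empty, take $U(x,t)=I_\tau[k]\psi(x)$, $w=\tau$ and $t_0=0$. Differentiating the kernel in (3.1) gives (3.7). So let $T\ne\emptyset$, which implies $\tau<\ell$.

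*Change of variables.* Put $\hat x=(c_S,x_T)$ and $d_i=\min(\delta_i,\tau)$, and substitute $x'=\hat x+(d_i\zeta_i)_i$ in (3.1). Define

$$\mu(x,\zeta,s)=\Big(\prod_i\frac{d_i}{\tau}\Big)\,k\Big(x,\frac{x'-x}{\tau},\ s+\frac{\Phi(x)-\Phi(\hat x)}{\tau}\Big)\psi(x'),\qquad\Psi(x,\zeta)=\Phi(x')-\Phi(\hat x).$$

Then $I_\tau[k]\psi(x)=U_0(x,\Phi(\hat x))$, where

$$U_0(x,t)=\int\mu(x,\zeta,t/\tau)\,\mathbf 1\{t+\Psi(x,\zeta)<0\}\,d\zeta. \tag{3.8}$$

The components of $(x'-x)/\tau$ are $\zeta_i$ for $i\in T$ and $(c_i-x_i+\delta_i\zeta_i)/\tau$ for $i\in S$. Hence $\mu$ is supported well inside a box

$$B=\{(x,\zeta):|x_i-c_i|\le Cp_i,\ |\zeta_i|\le C\},$$

with $C$ depending only on $C_0$.

By *scaled derivatives* we mean products of the operators $p_i\partial_{x_i}$, $\partial_{\zeta_i}$ and $\partial_s$, including the empty product. On $B$, the functions $(x'-x)/\tau$ and $\psi(x')$ have bounded scaled derivatives. So has $(\Phi(x)-\Phi(\hat x))/\tau$, since it is a combination of the $(x_i-c_i)/\tau$, $i\in S$, with smooth coefficients. Therefore $\mu$ has bounded scaled derivatives, and $\partial_s\mu=0$ for $|s|$ larger than a constant.

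Taylor's formula gives

$$\Psi(x,\zeta)=\sum_id_i\zeta_i\,\partial_i\Phi(c)+\sum_id_i\zeta_i\int_0^1\big[\partial_i\Phi(\hat x+\lambda(x'-\hat x))-\partial_i\Phi(c)\big]\,d\lambda. \tag{3.9}$$

Since $d_i\le\tau$ and $p_i\le\ell$, all scaled derivatives of the second sum are $\mathcal O(\tau\ell)$ on $B$. Let its first derivatives in $\zeta$ be bounded by $C_3\tau\ell$, and put $L_1=\max(1,2nC_3)$. This number depends only on $\Phi$ and $C_0$.

*Case 1: $\sum_i\delta_i|\partial_i\Phi(c)|\ge L_1\ell^2$.* Set $w=\sum_id_i|\partial_i\Phi(c)|$. Because $d_i\ge\delta_i\tau/\ell$,

$$L_1\tau\ell\le w\lesssim\tau. \tag{3.10}$$

By (3.9), $\Psi/w$ has bounded scaled derivatives on $B$. For an index $i$ maximizing $d_i|\partial_i\Phi(c)|$, we also have $|\partial_{\zeta_i}\Psi|/w\ge1/(2n)$ on $B$. We may therefore use $\varsigma=\Psi/w$ as an integration variable in place of $\zeta_i$. After integrating out the other variables,

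$$U_0(x,t)=\int_{-\infty}^{-t/w}\tilde\mu(x,\varsigma,t/\tau)\,d\varsigma.$$

The function $\tilde\mu$ has bounded scaled derivatives, including those in $\varsigma$. It vanishes for large $|\varsigma|$, and $\partial_s\tilde\mu=0$ for large $|s|$.

A derivative in $t$ thus produces either a factor $1/w$, and only where $|t|\lesssim w$, or a factor $1/\tau$, and only where $|t|\lesssim\tau$. In both cases the factor is $\lesssim(w+|t|)^{-1}$. So $U_0$ satisfies (3.7) with $t_0=0$.

*Case 2: $\sum_i\delta_i|\partial_i\Phi(c)|<L_1\ell^2$.* On the support of $\psi$ we have $|\Phi-\Phi(c)|\le(L_1+C_4)\ell^2$, with $C_4$ depending only on $\Phi$. Choose $L=2L_1+C_4+1$. By (3.5), $\Phi$ has constant sign on this support.

If the sign is positive, $I_\tau[k]\psi=0$, and we take $U_0=0$. If it is negative, we redefine $U_0$ by omitting the indicator in (3.8), which does not change $U_0(x,\Phi(\hat x))$. Either way (3.7) holds with $w=\tau$ and $t_0=0$.

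*Passing to the grid point.* In both cases $\tau\ell\le w$, and hence $\tau^2\le w$. Put $t_0=\Phi(\bar c_S,c_T)-\Phi(c)$. Then

$$\Phi(\hat x)=\Phi(\bar c_S,x_T)-t_0+e(x),$$

where $e$ is a mixed second difference of $\Phi$ with increments $c_S-\bar c_S$ and $x_T-c_T$. Its scaled derivatives on $B$ are $\mathcal O(\tau\ell)=\mathcal O(w)$. Set $U(x,t)=U_0(x,t-t_0+e(x))$. Then (3.6) holds. Since $w+|t-t_0+e(x)|\sim w+|t-t_0|$, the chain rule gives (3.7). ∎

The last step matters for evaluation. Many thin bumps can contribute at the same point, but they share $\bar c_S$, so their expansions can be added up in advance.

From now on $L$ is the constant belonging to the family of Lemma 3.1. Fix $\eta_0\in(0,1)$, and let $K$ be a dyadic number with $K\sim N^{\eta_0}$.

**Proposition 3.3** *For every integer $q\ge1$ there are a spline order $M$ and an exponent $\kappa$ with the following property. For each flat bump $\psi$ with sides $\delta_i\gtrsim1/N$, one can list $D\lesssim J^2K^{n+1}$ layer functions $W_1,\dots,W_D$ in $\mathcal O(J^2K^{n+1})$ operations, such that*

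$$\Big\|\mathcal G\psi-\sum_{m=1}^D\mathbf c^*_mW_m\Big\|_{C^2(\overline\Omega)}\lesssim N^{-q}$$

*for some coefficients $|\mathbf c^*_m|\lesssim1$.*

**Proof:** Apply Lemma 3.1 with $\tau_0=N^{-q-2}$. Since $\|\psi\|_{C^2}\lesssim N^2$, the error in (3.3) is $\mathcal O(N^{-q})$.

For each of the $\mathcal O(J)$ values of $\tau$, take $U$ from Lemma 3.2 and round $w$ to a dyadic number. Only bounded values of $t$ occur in (3.6). Cover them by a smooth partition of unity subordinate to $|t-t_0|\lesssim w$ and $|t-t_0|\sim2^lw$, where $1\le l\lesssim J$. By (3.7), the $l$-th piece of $U$ is supported in a box with sides comparable to $(p,2^lw)$, and its derivatives scaled by these sides are bounded.

Apply $Q_h$ in $n+1$ variables to this piece, with the generator $\beta$ and $h=(p,2^lw)/K$. The result has $\mathcal O(K^{n+1})$ terms with bounded coefficients, and the possible terms are determined by the box. Since $p_i\ge\tau_0$ and $w\gtrsim\tau_0^2$, estimate (2.7) bounds the error in $C^2(\mathbb R^{n+1})$ by $CK^{2-M}\tau_0^{-4}$.

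Substituting $t=\Phi(\bar c_S,x_T)$ preserves this bound and turns each term into a layer function, with $\kappa=2q+6$. The errors add up to $\mathcal O(J^2K^{2-M}N^{4q+8})$, which is $\mathcal O(N^{-q})$ for large $M$. ∎

### 3.3 Splitting a Sparse Grid into Flat Bumps

This is the only place where (G) is used.

**Proposition 3.4** *Assume (G), and let $\mathcal D$ be a column of differential operators of order at most two with smooth coefficients. Each function $N^{-2}\mathcal D\varphi_{j,m}$ with $|j|_1\le J$ is a sum of explicitly given flat bumps with sides $\gtrsim1/N$. The total number of bumps, and the work needed to list them, is $\mathcal O(J^{n+2}N)$.*

**Proof:** Fix $j$ and put $\delta_i=2^{-j_*-j_i}$ and $\ell=\max_i\delta_i$. Then $\prod_i\delta_i\gtrsim1/N$. For dyadic $\rho\le\ell$ let $\delta^\rho_i=\min(\delta_i,\rho)$ and

$$H_\rho(x)=\rho^{-2}\big(\Phi(x),\ \delta^\rho_1\partial_1\Phi(x),\dots,\delta^\rho_n\partial_n\Phi(x)\big).$$

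Then $2|H_\rho|\le|H_{\rho/2}|\le4|H_\rho|$. By (2.1), $|H_\rho|\gtrsim\min_i\delta^\rho_i/\rho^2$.

A *$\rho$-cell* is a box $\{|x_i-c_i|\le\delta_i^\rho\}$ with $c_i\in\delta_i^\rho\mathbb Z$. The functions $\prod_i\theta((x_i-c_i)/\delta_i^\rho)$ form a partition of unity subordinate to these cells. By Taylor's formula, $1+|H_\rho|$ varies on a cell by at most a factor $C_*$, which depends only on $\Phi$. Put $\lambda=C_*(L+1)$. If a cell contains a point with $|H_\rho|\ge\lambda$, its center and sides satisfy (3.5).

*The splitting.* Let $\chi$ be smooth on $\mathbb R^{n+1}$, equal to $0$ on the unit ball and to $1$ outside the ball of radius two. Set $\chi_\rho=\chi(H_\rho/\lambda)$ and $\chi_{2\ell}=0$. We have $\chi_\rho\equiv1$ as soon as $\rho$ is a small multiple of $\min_i\delta_i$. Hence

$$1=\sum_{\rho\le\ell}(\chi_\rho-\chi_{2\rho}),$$

with $\mathcal O(J)$ nonzero terms, all having $\rho\gtrsim1/N$. Where the term with index $\rho$ is nonzero, $|H_\rho|\ge\lambda$. If $\rho<\ell$, then also $|H_{2\rho}|\le2\lambda$ there.

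The term is locally constant where $|H_\rho|>8\lambda$. Elsewhere all $(\delta^\rho\partial)^\alpha H_\rho$ are bounded. Indeed, the first scaled derivatives of the first component are the other components, and every remaining derivative carries at least two factors $\delta_i^\rho\le\rho$. The same bounds hold for $H_{2\rho}$, whose components are bounded constant multiples of those of $H_\rho$. Thus $(\delta^\rho\partial)^\alpha(\chi_\rho-\chi_{2\rho})$ is bounded for each $\alpha$.

Multiply $N^{-2}\mathcal D\varphi_{j,m}$ by $\chi_\rho-\chi_{2\rho}$ and by the partition of unity of the $\rho$-cells. Every nonzero product is a flat bump. Each cell meets the supports of $\mathcal O(1)$ functions $\varphi_{j,m}$ with the given $j$.

*The count.* Call a $\rho$-cell *unresolved* if $1+|H_\rho(c)|\le C_*(1+2\lambda)$. Every cell containing a point with $|H_\rho|\le2\lambda$ is unresolved. Start with the $\mathcal O(N)$ cells of scale $\ell$ that meet $\square$. At each finer scale, examine the cells that meet an examined unresolved cell of the preceding scale, and keep the examined cells satisfying (3.5).

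This finds every nonzero product. For if a product of scale $\rho<\ell$ is nonzero at $x$, then $|H_{\rho'}(x)|\le2\lambda$ for all $\rho'\ge2\rho$.

It remains to count the unresolved cells. Let $T=\{i:\delta_i\ge\rho\}$. They have bounded overlap and lie in a bounded part of

$$\{x:|\Phi(x)|\le C\rho^2,\ |\nabla_T\Phi(x)|\le C\rho\}. \tag{3.11}$$

For small $\rho$, a point of this set is within $\mathcal O(\rho^2)$ of its nearest point on $\Gamma$, and there $|\nu_T|\lesssim\rho$. The bound in (G) is automatic for $|T|\le2$ and for $|T|=n$. So, in tubular coordinates, the set has volume $\lesssim\rho^2\rho^{|T|-2}=\rho^{|T|}$. For $\rho\gtrsim1$ this bound is trivial.

A cell has volume at least $\rho^{|T|}\prod_{i\notin T}\delta_i\gtrsim\rho^{|T|}/N$. There are thus $\mathcal O(N)$ unresolved cells for each $j$ and $\rho$. Sum over the $\mathcal O(J^{n+1})$ pairs $(j,\rho)$, and allow a factor $J$ for removing duplicates. ∎

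## 4 Solution of the Boundary Value and Control Problems

### 4.1 Computing the Coefficients

Proposition 3.3 provides the trial functions explicitly, but its coefficients involve the Green kernel. Since $D$ is small, any method that finds suitable coefficients in polynomial time will do.

We use two standard tools.

- The sign vectors taken on $\mathbb R^n$ by $m$ polynomials of degree at most $d$ can be listed in $m^{n+1}d^{\mathcal O(n)}$ operations [BPR, Chapter 13].
- In $\mathbb R^D$, a half of an ellipsoid cut through its center can be enclosed, in $\mathcal O(D^2)$ operations, in an ellipsoid whose volume is smaller by a factor $e^{-1/(2D+2)}$ [GLS, Chapter 3].

**Proposition 4.1** *For every integer $q\ge1$ and every flat bump $\psi$ from Proposition 3.4, one can compute a combination $V$ of $\mathcal O(J^2K^{n+1})$ layer functions with $\|\mathcal G\psi-V\|_{H^2(\Omega)}\lesssim N^{-q}$. The work is $\mathcal O((JK)^{C(n)})$, with an exponent depending only on $n$.*

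**Proof:** Take the list of Proposition 3.3 for $q+1$, and write $V_{\mathbf c}=\sum_m\mathbf c_mW_m$.

The fields $\partial_i\Phi\,\partial_l-\partial_l\Phi\,\partial_i$ span the tangent spaces of $\Gamma$. Let $\mathcal B'$ consist of the $\mathcal B_i$ and of their derivatives along these fields, up to total order two. The *residuals* $E(\mathbf c,x)$ are the components of $\mathcal LV_{\mathbf c}-\psi$, tested on $\overline\Omega$, and of $\mathcal B'V_{\mathbf c}$, tested on $\Gamma$. Since $C^{2-m_i}(\Gamma)\subset H^{3/2-m_i}(\Gamma)$, the isomorphism (2.2) shows that it suffices to make all residuals $\mathcal O(\gamma)$ on their test sets, where $\gamma=N^{-q}$.

For large $N$ we have $|\mathbf c^*|_\infty\le N/2$, and $|E(\mathbf c^*,\cdot)|\le\gamma$ on the test sets. For $|\mathbf c|_\infty\le N$ and $x\in\square$, the residuals are Lipschitz in $(\mathbf c,x)$ with a constant $N^{\kappa'}$. Put $\gamma'=\gamma N^{-\kappa'-1}$.

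Replace $\Phi$ and the coefficients of $\mathcal L$ and $\mathcal B'$ by spline approximations $Q_h$ of mesh width $1/K$. This includes the occurrences of $\Phi$ inside the $W_m$. Replace $\psi$ by its spline approximation of mesh $\delta/K$. By (2.7), a sufficiently high fixed order gives

$$|\tilde\Phi-\Phi|\le\gamma',\qquad|\tilde E-E|\le\gamma\qquad\text{for }x\in\square,\ |\mathbf c|_\infty\le N.$$

Replace the test sets by $\{\tilde\Phi\le\gamma'\}$ and $\{|\tilde\Phi|\le\gamma'\}$ in $\square$. These contain the original sets and lie within $\mathcal O(\gamma')$ of them.

Each $\tilde E$ is affine in $\mathbf c$ and piecewise polynomial in $x$, of bounded degree. Its pieces are determined by the signs of $(JK)^{\mathcal O(1)}$ polynomials of bounded degree. Here and below the exponents depend only on $n$. List the pieces and apply the sign algorithm on each of them. For given $\mathbf c$, this decides in $(JK)^{\mathcal O(1)}$ operations whether a given cube contains a test point with $|\tilde E(\mathbf c,x)|>7\gamma$.

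If $\square$ contains no such point, all true residuals are at most $8\gamma$, and we accept $\mathbf c$. Otherwise, $\mathcal O(J)$ bisections locate a point $x$ within $\gamma'$ of a violating point. By the Lipschitz bound,

$$|\tilde E(\mathbf c,x)|>4\gamma,\qquad\text{whereas}\qquad|\tilde E(\mathbf c',x)|\le3\gamma\quad\text{for }|\mathbf c'-\mathbf c^*|\le\gamma'.$$

This gives a hyperplane separating $\mathbf c$ from the ball of radius $\gamma'$ about $\mathbf c^*$. If $|\mathbf c|_\infty>N$, a coordinate hyperplane does so.

Run the ellipsoid method with these cuts, starting from a ball containing $\{|\mathbf c|_\infty\le N\}$. Every ellipsoid contains the small ball about $\mathbf c^*$. Comparing volumes shows that a center is accepted after $\mathcal O(D^2J)$ steps. ∎

### 4.2 The Algorithm and Its Computational Work

Formulas (2.3) and (2.5) express the solution as a sum of terms $\mathcal G\mathcal Df$, $\mathcal G\mathcal Dg$ or $\mathcal G\mathcal Dy_\square$, with fixed operators $\mathcal D$ of order at most two, plus a multiple of $g$ or $y_\square$.

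**ALGORITHM LAYER**

STEP 1: For each operator $\mathcal D$ and all $|j|_1\le J$, split $N^{-2}\mathcal D\varphi_{j,m}$ into flat bumps by Proposition 3.4.

STEP 2: For each bump $\psi$, approximate $\mathcal G\psi$ by Proposition 4.1 with $q=r+4$.

STEP 3: Sample the data and form their approximations from Lemma 2.3.

STEP 4: Insert these into (2.3) or (2.5), replace each $\mathcal G\psi$ by its approximation, and add the coefficients of equal layer functions.

Steps 1 and 2 do not depend on the data. They produce a sparse matrix, which Step 4 applies.

**Theorem 4.2** *Let $\Omega$ be a smooth domain satisfying (G), and let $A$ and $\omega$ be as in Section 1. Let $r\ge1$ be an integer and $\eta>0$. For $0<\varepsilon<1/2$, ALGORITHM LAYER, with suitable $J$ and $\eta_0$, achieves each of the following in $\mathcal O(\varepsilon^{-1/r-\eta})$ operations, set-up included.*

*(i) If $\|f\|_{H^r_{\rm mix}(\square)}+\|y_\square\|_{H^{r+1}_{\rm mix}(\square)}\le1$, it computes $y_\varepsilon$ such that the minimizer $(y,u)$ of (1.1), (1.2) satisfies*

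$$\|y-y_\varepsilon\|_{H^1(\Omega)}+\big\|u-y_\varepsilon|_\Gamma\big\|_{H^{1/2}(\Gamma)}\le\varepsilon.$$

*(ii) If $\|f\|_{H^r_{\rm mix}(\square)}+\|g\|_{H^{r+1}_{\rm mix}(\square)}\le1$, it computes the solution of (1.2) with $u=g|_\Gamma$ to accuracy $\varepsilon$ in $H^1(\Omega)$.*

*(iii) For any fixed regular system and $\|F\|_{H^r_{\rm mix}(\square)}\le1$, it computes $\mathcal GF$ to accuracy $\varepsilon$ in $H^2(\Omega)$.*

*The result is a linear combination of functions $\varphi_{j,m}$ and layer functions. It can be evaluated at any point in $\mathcal O(|\log\varepsilon|^{n+3})$ operations.*

**Proof:** By Lemma 2.3 and the stability noted after Lemma 2.2, replacing the data changes the solution by $\mathcal O(J^{n-1}N^{-r})$ in the stated norm. In (iii) we use (2.2) instead.

Step 4 combines $\mathcal O(J^{n+2}N)$ bumps with weights $\mathcal O(N^2)$. Each carries an error $\mathcal O(N^{-r-4})$ in $H^2(\Omega)$, so together they contribute $\mathcal O(N^{-r})$. The error in the control is bounded by the error in the state, by the definition of its norm. Accuracy $\varepsilon$ is thus reached with

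$$N\lesssim\varepsilon^{-1/r}|\log\varepsilon|^{(n-1)/r}.$$

By Propositions 3.4 and 4.1, all four steps take $\mathcal O(N(JK)^{C'(n)})$ operations. The exponent $C'(n)$ does not depend on $\eta_0$ or on the spline orders. Since $K\sim N^{\eta_0}$, a sufficiently small $\eta_0$ gives the stated work.

The evaluation bound follows from Remark 2.4, because only $\mathcal O(J^n)$ functions $\varphi_{j,m}$ are nonzero at a point. ∎

The exponent $1/r$ cannot be improved. The proof is the classical fooling function argument, see [No].

**Theorem 4.3** *Suppose that a deterministic algorithm uses at most $P$ point values of $f$, possibly chosen adaptively, and computes the state to accuracy $\varepsilon$ for all data in Theorem 4.2(i) or (ii). Then $P+1\gtrsim\varepsilon^{-1/r}$, even if the error is measured only in $L_2(\Omega)$.*

**Proof:** Set $y_\square=g=0$. Fix $0\le\phi\in C_0^\infty(\Omega)$ and an interval $I$ on which $\int\phi\,dx_2\cdots dx_n$ is bounded below by a positive constant. Run the algorithm on $f=0$, and divide $I$ into $2(P+1)$ equal parts. At least half of them contain no first coordinate of a sample point in their interior.

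On each of these parts place a scaled copy of a fixed nonnegative smooth function, of height $c(P+1)^{-r}$. The sum $f=f(x_1)$ has norm at most one for small $c$, and it vanishes at all sample points. The algorithm returns the same output for $f$ and $-f$. The corresponding states are $\pm y$ with $Ay=f$, and

$$(P+1)^{-r}\lesssim\int_\Omega f\phi=\int_\Omega y\,A^*\phi\lesssim\|y\|_{L_2(\Omega)}\le\varepsilon.\qquad∎$$

The proof counts only distinct first coordinates. It therefore also shows that sampling on a uniform grid requires $\gtrsim\varepsilon^{-n/r}$ points.

**Remark 4.4** For $n\ge4$ and a smooth domain violating (G), we do not obtain the exponent $1/r$. The set (3.11) still has volume $\lesssim\rho^2$. Unresolved cells occur only for $\rho\gtrsim N^{-1/2}$, and for small $\rho$ only if $|T|\le n-1$. Their number is thus $\lesssim N\rho^{2-|T|}\lesssim N^{(n-1)/2}$. Theorem 4.2 then holds with work $\mathcal O(\varepsilon^{-(n-1)/(2r)-\eta})$. We do not know whether (G) can be removed without this loss.

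### 4.3 An Example

Finally, we show that Theorem 4.2 cannot be deduced from mixed smoothness of the solution.

**Proposition 4.5** *Let $A=-\Delta+1$ and $u=0$ in (1.2). Suppose that $\Gamma$ contains an open piece of a hyperplane whose normal $\nu$ has no zero component. If $m$ is an integer with $nm>r+5/2$, there is $f\in H^r_{\rm mix}(\square)$ for which $\partial_1^m\cdots\partial_n^my\notin L_2(\Omega)$.*

**Proof:** We may use complex data. For $f_\lambda=(1+\lambda^2)e^{i\lambda x_1}$ the solution is $y_\lambda=e^{i\lambda x_1}-h_\lambda$. Here $Ah_\lambda=0$, and $|h_\lambda|\le1$ by the maximum principle.

In a half-ball at the flat piece, let $d$ be the distance to the hyperplane and put

$$E_\lambda=\exp\big(i\lambda(x_1+\nu_1d)-\mu d\big),\qquad\mu=\big(1+\lambda^2(1-\nu_1^2)\big)^{1/2}\sim\lambda.$$

The function $h_\lambda-E_\lambda$ is annihilated by $A$, is bounded by two, and vanishes on the flat piece. On a smaller half-ball its derivatives are therefore bounded independently of $\lambda$.

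Each $\partial_i$ multiplies $E_\lambda$ by a number with real part $\mu\nu_i$. The mixed derivative annihilates $e^{i\lambda x_1}$. Hence, for large $\lambda$,

$$\|\partial_1^m\cdots\partial_n^my_\lambda\|_{L_2(\Omega)}\gtrsim\lambda^{nm-1/2},\qquad\|f_\lambda\|_{H^r_{\rm mix}(\square)}\lesssim\lambda^{r+2}.$$

The quotient is unbounded, and the closed graph theorem gives the assertion. ∎

In three dimensions Theorem 4.2 applies to all smooth domains of this kind. The solution may then have only about a third of the mixed smoothness of the data, and it is still computed at almost the rate at which the data can be approximated.
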